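# No Concave Rank Surrogate Is Best for Exact Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Concave functions of the singular values often replace the nuclear norm in matrix completion, and Lu, Tang, Yan and Lin asked which of them is best. We show that none is best for noiseless recovery by global minimization. Given $J\ge2$ linearly independent concave surrogates and any $\rho_1,\dots,\rho_J\in(0,1)$, we construct rank-$J$ matrices on which the $j$-th surrogate has a sharp recovery threshold at the uniform sampling rate $\rho_j$. We also construct rank-two matrices that the nuclear norm recovers with high probability from 1% of the entries, while eight standard nonconvex penalties, with parameters fixed in advance, all fail at 99%. When a failing penalty has finite slope at zero, the Iteratively Reweighted Nuclear Norm (IRNN) algorithm has no accumulation point near the matrix, for any starting point and regularization weight. The matrices are coherent and depend on the surrogates, and the recovery errors may be small.

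## I. Introduction

Matrix completion asks for a low rank matrix $M$ given its entries on a set $\Omega$, called the mask. The nuclear norm solves this problem for incoherent matrices and random masks [2]. Lu, Tang, Yan and Lin [1] replace it by $G(X)=\sum_i g(\sigma_i(X))$, where $g$ is concave. Their IRNN algorithm treats the problem

$$\min_X\ \alpha G(X)+\tfrac12\|\mathcal P_\Omega(X-M)\|_F^2, \tag{1}$$

where $\mathcal P_\Omega$ keeps the observed entries and we have made the weight $\alpha>0$ explicit. The noiseless form of (1) is

$$\min_X\ G(X)\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(M). \tag{2}$$

A feasible point of (2) is a *completion* of $M$. We say that $g$ *recovers* $M$ if $M$ is the unique minimizer of (2). A *surrogate* is any function satisfying the following normalized form of the assumption in [1].

**A1** $g:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g\not\equiv0$.

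Table I lists the nuclear norm and the eight penalties considered in [1].

**Table I.** Derivatives of nine surrogates, up to positive factors. Each penalty has its own parameters.

| Penalty | $g'(s)$ |
|---|---|
| Nuclear norm | $1$ |
| $L_p$, $0<p<1$ | $s^{p-1}$ |
| SCAD, $\gamma>1$ | $\min\{\lambda,(\gamma\lambda-s)_+/(\gamma-1)\}$ |
| Logarithm | $1/(1+\gamma s)$ |
| MCP | $(\gamma\lambda-s)_+$ |
| Capped $L_1$ | $1$ for $s<\gamma$, and $0$ for $s>\gamma$ |
| ETP | $e^{-\gamma s}$ |
| Geman | $(s+\gamma)^{-2}$ |
| Laplace | $e^{-s/\gamma}$ |

In the random sampling experiments of [1], the nonconvex penalties succeed more often than the nuclear norm, and the Logarithm appears to lead. Experiments in [3] also favor nonconvex penalties. The first open question of [1] is which surrogate is best.

Several earlier results compare surrogates. Gribonval and Nielsen [4] showed that if $L_1$ minimization recovers all vectors of a given sparsity, then a broad class of concave penalties does so too. Matrix versions of this null space theory appear in [5]–[7]. They require a measurement map that recovers every matrix of a given rank. No mask with a missing entry does this, since its kernel contains a rank-one matrix. Gui and Gu [8] obtained improved error bounds for nonconvex penalties in noisy completion, under a spikiness assumption.

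In the other direction, Wang, Xu and Tang [9] showed that $L_1$ can outperform $L_p$ for recovering all vectors with a fixed support and sign pattern from Gaussian measurements. Xin and Wipf [10, Theorem 1] showed that every penalty of the form $G$ can have local or global minima of excessive rank on problems with a rank-one solution. These are the closest negative results we know. Neither compares arbitrary surrogates under entry sampling.

In this work, we append many small *probe* columns to a matrix that is easy to complete. When a probe misses a certain group of rows, a surrogate completes it correctly exactly when its slopes satisfy a linear equation of our choice. The number of probes then sets the sampling rate at which that surrogate starts to succeed. Our contributions are the following.

- For $J\ge2$ linearly independent surrogates, we give one rank-$J$ matrix with $J$ marked entries such that erasing any subset of them makes exactly the corresponding surrogates fail. Thus no surrogate dominates a nonproportional one, already at rank two. At rank one, dominance does occur.
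- Under uniform sampling, we prescribe the sharp thresholds of these surrogates independently. The minimization in (2) needs no norm bound, even for bounded penalties such as SCAD and MCP.
- For a failing surrogate with finite slope at zero, we show that no starting point or weight $\alpha$ makes IRNN accumulate near the matrix.

Section II gives the construction, and Section III extends it to random sampling. Section IV contains a numerical example, and Section V concludes.

## II. Matrices That Separate Rank Surrogates

### A. Slopes of a Concave Function

A surrogate is subadditive and positive on $(0,\infty)$. For a fixed rank $r$, put $\tau(X)=\sum_{i>r}\sigma_i(X)$. We use three standard facts.

- **F1** If $\|P\|_2,\|Q\|_2\le1$, then $\sigma_i(PXQ)\le\sigma_i(X)$.
- **F2** $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_2$. Hence $|G(X)-G(Y)|\le m\,g(\|X-Y\|_2)$ for matrices with $m$ rows.
- **F3** $\sum_{i>r}g(\sigma_i(X))\ge g(\tau(X))$.

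A concave function has a second order expansion at almost every point. We place the singular values at such points.

**Definition 1.** Let $\mathcal F$ be a finite family of surrogates. Distinct numbers $s_1,\dots,s_r>0$ are *nodes* for $\mathcal F$ if every $g\in\mathcal F$ satisfies $g'(s_1)>0$ and

$$g(s_i+x)=g(s_i)+g'(s_i)x+O(x^2)\quad(x\to0),\qquad i=1,\dots,r. \tag{3}$$

We write $w(g)=(g'(s_1),\dots,g'(s_r))$ and $s_*=\min_i s_i$.

**Lemma 1.** If $g_1,\dots,g_J$ are linearly independent surrogates, then there are $J$ nodes for which $w(g_1),\dots,w(g_J)$ form a basis of $\mathbb R^J$.

*Proof.* Consider the vectors $(g_1'(s),\dots,g_J'(s))$, where $s$ ranges over the points at which every $g_j$ has an expansion (3). They span $\mathbb R^J$. Otherwise a nontrivial combination of the $g_j'$ would vanish almost everywhere, and integration would contradict independence. Choose $s_1$ so small that every $g_j'(s_1)$ is positive, and extend its vector to a basis. Then $(g_j'(s_i))$ is invertible. ∎

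The nine surrogates in Table I are linearly independent unless ETP and Laplace have the same decay rate, in which case those two are proportional. Indeed, six of the derivatives have distinct orders of magnitude at infinity, and the other three eventually vanish. Among these three, only Capped $L_1$ has a discontinuous derivative, and only MCP has a nonconstant derivative near zero.

### B. The Construction

Fix a finite family $\mathcal F$ and nodes $s_1,\dots,s_r$. Partition the rows into nonempty groups $R_0,R_1,\dots,R_r$. Partition a set of *main* columns into nonempty groups $C_1,\dots,C_r$. Let $e_i$ and $f_j$ be the indicator vectors of $R_i$ and $C_j$, scaled to unit length. Put

$$U_0=[e_1,\dots,e_r],\qquad V_0=[f_1,\dots,f_r],\qquad D=\sum_{i=1}^r s_ie_if_i^T.$$

A matrix on the main columns is *block constant* if it is constant on every $R_i\times C_j$.

Append $N$ probe columns, and give each probe $c$ a *label* $a_c\in\mathbb R^r$. Let $d_c$ be the coordinate vector of column $c$. We write $X^\circ$ for the main columns of $X$, and set $M_0=[D,0]$.

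We now rotate the singular vectors of $M_0$. For small $\varepsilon>0$ and $\eta\ge0$, let

$$(x_0,x_1,\dots,x_r)=\Big(\eta,\ \sqrt{1-\eta^2-(r-1)\varepsilon^2},\ \varepsilon,\dots,\varepsilon\Big).$$

Choose an orthonormal basis $u_0,\dots,u_r$ of $\operatorname{span}(e_0,\dots,e_r)$ with $\langle u_i,e_1\rangle=x_i$. By Gram–Schmidt, it can be chosen continuously in $(\varepsilon,\eta)$, with $u_i\to e_i$ as $(\varepsilon,\eta)\to0$. Define $P\in\mathbb R^{N\times r}$ by $P_{ci}=\varepsilon^2a_{ci}/x_i$, so that $P=O(\varepsilon)$. Set

$$[v_1,\dots,v_r]=\begin{bmatrix}V_0(I-P^TP)^{1/2}\\ P\end{bmatrix},\qquad M=\sum_{i=1}^r s_iu_iv_i^T. \tag{4}$$

The $v_i$ are orthonormal, so the nonzero singular values of $M$ are the nodes. Also, $M^\circ$ is block constant of rank $r$, and $M\to M_0$ as $(\varepsilon,\eta)\to0$.

For $g\in\mathcal F$, let $W_g=\sum_{i=1}^r g'(s_i)u_iv_i^T$. The choice of $P$ gives the exact identity

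$$e_1^TW_gd_c=\sum_{i=1}^r g'(s_i)x_iP_{ci}=\varepsilon^2\langle a_c,w(g)\rangle. \tag{5}$$

### C. The Recovery Criterion

**Definition 2.** A mask on the main columns is *rigid* if it has the following two properties.

- **R1** For every $g\in\mathcal F$ and $\delta>0$, there is $\kappa>0$ such that all completions $X$ of $D$ with $\|X-D\|_F\ge\delta$ satisfy $G(X)\ge G(D)+\kappa$.
- **R2** There are $C,\tau_0>0$ with the following property. If $B$ is block constant of rank $r$ with $\|B-D\|_2\le s_*/2$, and $X$ is a completion of $B$ with $\tau(X)\le\tau_0$, then

$$\|X-B\|_F\le C\tau(X),\qquad \sum_{i=1}^r|e_i^T(X-B)f_i|\le\tfrac12\tau(X).$$

The full mask is trivially rigid. A mask on all columns is *good* if its main part is rigid and every probe has an observed entry in each $R_i$ with $i\ne1$. A probe is *blind* if it has no observed entry in $R_1$.

We also recall IRNN for (1). Given $\mu>1$, it computes the ordered singular value decomposition

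$$Y^\nu=X^\nu-\mu^{-1}\mathcal P_\Omega(X^\nu-M)=\sum_i y_i\hat u_i\hat v_i^T$$

and sets

$$X^{\nu+1}=\sum_i(y_i-\alpha\omega_i/\mu)_+\hat u_i\hat v_i^T. \tag{6}$$

Here $\omega_1\le\omega_2\le\cdots$ are supergradients of $g$ at the singular values of $X^\nu$, with $g'(0+)$ used at zero. By [1, Theorem 1], $X^{\nu+1}-X^\nu\to0$. We say that IRNN *avoids* $M$ if one neighborhood of $M$ contains no accumulation point of (6), for any $\alpha>0$, $\mu>1$ and $X^0$.

**Lemma 2.** Fix $\mathcal F$, the nodes, the groups and the labels. There are $\varepsilon,\eta>0$ such that the matrix (4) has the following properties for every mask $\Omega$ and every $g\in\mathcal F$.

1. If $\Omega$ is good, then $M$ is its only completion of rank at most $r$.
2. If $\Omega$ is good and $\langle a_c,w(g)\rangle=0$ for every blind probe $c$, then $g$ recovers $M$.
3. If $\langle a_c,w(g)\rangle\ne0$ for some blind probe $c$, then $M$ does not minimize (2). If also $g'(0+)<\infty$, then IRNN avoids $M$.

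*Proof.* There are finitely many masks, probes and surrogates, so the smallness conditions below can be imposed simultaneously.

*Property 1.* Let $X$ be a completion of rank at most $r$. By R2, $X^\circ=M^\circ$, so $X$ and $M$ have the same column space. Each column of $X-M$ is therefore constant on the row groups. Since the mask is good, it is a multiple of $e_1$. But $e_1$ is at distance $\eta>0$ from the column space of $M$. Hence $X=M$.

*Property 2, distant completions.* Fix $\delta>0$. We claim that $G(M_0+Z)-G(M_0)$ has a positive lower bound over all $Z$ with $\mathcal P_\Omega Z=0$ and $\|Z\|_F\ge\delta$.

Suppose not, and take a violating sequence. By F1 and R1, its main columns converge to $D$. Its probe part thus eventually has Frobenius norm at least $\delta/2$. Scale that part down to norm $\delta/2$, which does not increase $G$, and pass to a convergent subsequence. We obtain a completion $[D,Y]$ of $M_0$ with $Y\ne0$ and $G([D,Y])\le G(D)$.

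By F1 and the positivity of $g$, this matrix has rank $r$. Since the mask is good, $Y=e_1t^T$ for some $t\neq0$. The singular values are then $(s_1^2+\|t\|^2)^{1/2},s_2,\dots,s_r$. This contradicts $g'(s_1)>0$ and proves the claim.

By F2, it follows that $G(M+Z)>G(M)$ for all these $Z$ once $\varepsilon$ and $\eta$ are small.

*Property 2, nearby completions.* Let $X=M+Z$ be a completion, and put $\tau=\tau(X)$. In this step, $o(\cdot)$ refers to the joint limit $(\varepsilon,\eta,Z)\to0$, and the constants in $O(\cdot)$ do not depend on these variables. Write

$$Z=e_1t^T+Z',$$

where $t_c=e_1^TZd_c$ on blind probes and $t$ vanishes on all other columns.

First, we show that

$$\|Z'\|_F=O(\tau). \tag{7}$$

Since $\tau(X^\circ)\le\tau$, R2 gives $Z^\circ=O(\tau)$. Let $A$ be a best rank-$r$ approximation of $X$. Then $A^\circ V_0=M^\circ V_0+O(\tau)$. This matrix is close to $DV_0$, so its columns form a uniformly well conditioned basis of the column space of $A$.

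Hence every column of $A$ is within $O(\tau)$ of a vector that is constant on the row groups. The same follows for $X$ and for $Z$. A column of $Z$ is therefore $O(\tau)$ on each group in which it has an observed entry. This proves (7).

Second, we expand the leading singular values. Near $M_0$ they are simple, and thus are smooth functions $s_i(X)$. Let $Q_i$ be half the Hessian of $s_i(\cdot)$ at $M_0$. Then

$$s_i(X)=s_i+u_i^TZv_i+Q_i(Z)+o(\|Z\|_F^2).$$

The singular values of $M_0+e_1t^T$ were computed above. They give $Q_1(e_1t^T)=\|t\|^2/(2s_1)$ and $Q_i(e_1t^T)=0$ for $i>1$. By (7), $Q_i(Z)=Q_i(e_1t^T)+o(\tau)$.

Moreover, $u_i^Te_1t^Tv_i=O(\varepsilon^2\|t\|)$, so $s_i(X)-s_i=o(\|t\|)+O(\tau)$. Now (3) yields

$$\sum_{i=1}^r g(s_i(X))=G(M)+\langle W_g,Z\rangle+\frac{g'(s_1)}{2s_1}\|t\|^2+o(\|t\|^2+\tau). \tag{8}$$

Third, we bound the linear term. By (5) and the hypothesis, $\langle W_g,e_1t^T\rangle=0$. Put $\bar w=g'(s_*)=\max_i g'(s_i)>0$. By (7) and R2,

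$$\langle W_g,Z\rangle=\langle W_g,Z'\rangle=\sum_{i=1}^r g'(s_i)e_i^TZ^\circ f_i+o(\tau)\ge-\tfrac12\bar w\tau-o(\tau).$$

Concavity gives $g(s)\ge\bar ws$ on $[0,s_*]$, so the remaining singular values contribute at least $\bar w\tau$. Together with (8), this gives

$$G(X)-G(M)\ge\frac{g'(s_1)}{2s_1}\|t\|^2+\frac{\bar w}{2}\tau-o(\|t\|^2+\tau).$$

By (7), the right side is positive when $0<\|Z\|_F\le\delta$ and $\delta,\varepsilon,\eta$ are small. Use this $\delta$ in the previous step. Property 2 then holds for all $0<\varepsilon\le\varepsilon_0$ and $0\le\eta\le\varepsilon_0$, for some $\varepsilon_0>0$. We now fix $\varepsilon$.

*Property 3.* Since $c$ is blind, $M+\theta e_1d_c^T$ is a completion for every real $\theta$. When $\eta=0$, the vector $e_1$ lies in the column space of $M$, so these completions have rank at most $r$. By (5), the derivative of $G$ along them at $\theta=0$ is

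$$\beta=\varepsilon^2\langle a_c,w(g)\rangle\ne0.$$

Some $\theta$ therefore gives a value strictly below $G(M)$. By continuity, the same $\theta$ does so for all small $\eta>0$.

Finally, let $L=g'(0+)<\infty$, and require $L\eta<|\beta|/2$. In (6), put

$$\Gamma=\frac{\mu}{\alpha}(Y^\nu-X^{\nu+1})=\sum_i\min\{\omega_i,\mu y_i/\alpha\}\hat u_i\hat v_i^T.$$

Suppose that $X^\nu$ and $X^{\nu+1}$ are close to $M$. The first $r$ coefficients are then the $\omega_i$, and the first $r$ terms sum to a matrix close to $W_g$. Here we use that the nodes are distinct and that supergradients are continuous at points of differentiability.

The remaining terms have spectral norm at most $L$, and their columns are orthogonal to $\hat u_1,\dots,\hat u_r$. The component of $e_1$ orthogonal to these vectors has length close to $\eta$. Thus $|e_1^T\Gamma d_c|\ge|\beta|/4$ whenever both iterates lie in a certain open neighborhood of $M$, which does not depend on $\alpha$ or $\mu$.

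Since $c$ is blind, it follows that

$$|e_1^T(X^{\nu+1}-X^\nu)d_c|\ge\frac{\alpha|\beta|}{4\mu}.$$

An accumulation point in this neighborhood would contradict $X^{\nu+1}-X^\nu\to0$. ∎

### D. Comparison of Surrogates on Fixed Masks

**Theorem 1.** Let $g_1,\dots,g_J$ be linearly independent surrogates, with $J\ge2$. There is a $(J+1)\times2J$ matrix $M$ of rank $J$, with $J$ marked entries in one row, that has the following property. If exactly the marked entries indexed by $S\subseteq\{1,\dots,J\}$ are missing, then $M$ is the unique completion of minimum rank, and

$$g_j\text{ recovers }M\iff j\notin S.$$

If $j\in S$ and $g_j'(0+)<\infty$, then IRNN with $g_j$ avoids $M$.

*Proof.* Take the nodes from Lemma 1, and let every group be a singleton. Use $J$ probes whose labels form the basis dual to $w(g_1),\dots,w(g_J)$. Mark their entries in the row $R_1$. Each mask in the statement is good, and its blind probes are those indexed by $S$. Apply Lemma 2. ∎

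With $J=2$, this shows that $g$ recovers every rank-two instance recovered by $h$ only if $g$ is a positive multiple of $h$. For larger families some independence assumption is needed, since $g+h$ succeeds whenever both $g$ and $h$ do. The next elementary observation shows that rank two cannot be replaced by rank one.

**Proposition 1.** Let $g=\phi\circ h$, where $g$ and $h$ are surrogates and $\phi$ is strictly increasing and subadditive on $[0,\infty)$. If $h$ recovers a rank-one matrix $M$ from $\Omega$, then so does $g$.

*Proof.* Every other completion $X$ satisfies

$$G(X)\ge\phi\Big(\sum_i h(\sigma_i(X))\Big)>\phi\big(h(\sigma_1(M))\big)=G(M).\qquad∎$$

At rank one, therefore, every strictly increasing surrogate is at least as good as the nuclear norm.

## III. Extension to Random Sampling and the Threshold Analysis

In this section, each entry is observed independently with a fixed probability $\rho\in(0,1)$. *With high probability* means with probability tending to one as $k\to\infty$.

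### A. Rigidity of Random Masks

For a bounded penalty, a small value of $G(X)$ does not bound $X$. We handle this by deleting a few rows and columns. That most rows and columns can be completed without incoherence is an idea used by Kelner et al. [11]. The spectral estimate in Step 1 below is of a standard kind; see [12].

**Lemma 3.** Fix $\mathcal F$, the nodes, $\rho$ and an integer $K\ge1$. Let $|R_1|=k$, and let all other row and column groups have size $Kk$. Then the random mask $\Omega$ on the main columns is rigid with high probability.

*Proof.* The constants below may depend on the fixed data, but not on $k$, $B$ or $X$.

*Step 1: block averages.* Let $H$ have entries $1-1/\rho$ on $\Omega$ and $1$ elsewhere. Its entries are independent, centered and bounded, so $\mathbb E\operatorname{tr}((HH^T)^2)=O(k^3)$. By Markov's inequality, $\|H\|_2\le k^{7/8}$ with high probability.

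If $\mathcal P_\Omega Z=0$, then $Z$ equals its entrywise product with $H$. The entrywise product of $H$ with $e_if_j^T$ has spectral norm at most $\|H\|_2/k$. Hence

$$|e_i^TZf_j|\le k^{-1/8}\|Z\|_*\qquad\text{whenever }\mathcal P_\Omega Z=0. \tag{9}$$

*Step 2: completions close to rank $r$.* By Chernoff's inequality and a union bound, the following statements hold with high probability.

- Every column is observed in at least a fraction $\rho/2$ of each $R_i$.
- Any $r+1$ rows are jointly observed in at least a fraction $\rho^{r+1}/2$ of each $C_j$.

Let $B$ be as in R2, and let $X$ be a completion of $B$. Write $X=A+E$, where $A$ is a best rank-$r$ approximation. Then $\|E\|_F\le\|E\|_*=\tau(X)=:\tau$. Let $\xi_a$ and $\zeta_b$ be the Euclidean norms of row $a$ and column $b$ of $E$.

Fix a missing position $(a,b)$. Form $I$ by choosing one row uniformly from each of $R_1,\dots,R_r$. Form $I'$ in the same way from $C_1,\dots,C_r$. With probability at least $\pi_0=(\rho^{r+2}/4)^r$, all positions in $I\times I'$, $\{a\}\times I'$ and $I\times\{b\}$ are observed. Also,

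$$\mathbb E\|E_{II'}\|_F^2\le\frac{\tau^2}{k^2},\qquad \mathbb E\|E_{aI'}\|^2\le\frac{\xi_a^2}{k},\qquad \mathbb E\|E_{Ib}\|^2\le\frac{\zeta_b^2}{k}.$$

By Markov's inequality, some choice has all these positions observed and all three quantities at most $4/\pi_0$ times the displayed bounds.

The entries of $B$ are $O(1/k)$. The least singular value of $U_0^TBV_0$ is at least $s_*/2$, so $\|B_{II'}^{-1}\|_2=O(k)$. If $\tau\le\tau_0$ for a small constant $\tau_0$, then $A_{II'}=B_{II'}-E_{II'}$ also has an inverse of norm $O(k)$. Both $A$ and $B$ have rank $r$, and so

$$A_{ab}=A_{aI'}A_{II'}^{-1}A_{Ib},\qquad B_{ab}=B_{aI'}B_{II'}^{-1}B_{Ib}.$$

Subtracting gives

$$|A_{ab}-B_{ab}|=O\Big(\frac{\tau}{k}+\frac{\xi_a+\zeta_b}{\sqrt k}+\xi_a\zeta_b\Big).$$

At observed positions, $A-B=-E$. Summing squares over all positions gives $\|A-B\|_F=O(\tau)$. Since $A-B$ has rank at most $2r$, we obtain

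$$\|X-B\|_*\le C\tau(X)\qquad\text{whenever }\tau(X)\le\tau_0. \tag{10}$$

For large $k$, (9) and (10) imply R2.

*Step 3: arbitrary completions.* Fix $\theta\in(0,1)$. We show that, with high probability, every completion $X$ of $D$ with $G(X)\le G(D)+1$ for some $g\in\mathcal F$ satisfies

$$\sigma_i(X)\ge(1-\theta)^2\sigma_i(D)-O_\theta(k^{-1/8}),\qquad i\le r. \tag{11}$$

Since $g(s)\ge g(1)\min\{s,1\}$, only boundedly many singular values of $X$ exceed one, and the others have bounded sum. Thus

$$Z:=X-D=A+E,\qquad \operatorname{rank}A\le\ell,\qquad \|E\|_*\le C_1,$$

for a constant integer $\ell\ge1$ and a constant $C_1$. As $Z$ vanishes on $\Omega$, we have $\|\mathcal P_\Omega A\|_F\le C_1$.

Call a set of positions a *matching* if they lie in distinct rows and distinct columns. Its *cross positions* are the other positions of the square submatrix that it spans.

Fix a matching of size $\lceil\theta k\rceil$. Greedy selection gives a number of order $k^2$ of its $(\ell+1)$-subsets, any two of which share at most one position. These subsets have disjoint sets of cross positions. Each has all its cross positions observed with probability $\rho^{\ell(\ell+1)}$, independently of the others.

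By Chernoff's inequality, at least $c_1k^2$ of them have this property, except with probability $e^{-c_2k^2}$. Here $c_1,c_2>0$ depend on $\theta$. There are only $e^{O(k\log k)}$ matchings, so with high probability the conclusion holds for all of them.

Call an entry of $A$ *large* if its modulus exceeds $T=C_1/(k\sqrt{c_1})$. Suppose that the large entries contain a matching of size $\lceil\theta k\rceil$. Since $\|\mathcal P_\Omega A\|_F\le C_1$, one of the subsets just found has cross entries of Frobenius norm at most $T$. It spans an invertible $(\ell+1)\times(\ell+1)$ submatrix of $A$, which is impossible.

A maximal matching of large entries therefore has at most $\theta k$ elements. Deleting its rows and columns removes all large entries. Let $\Pi$ and $\Pi'$ project onto the remaining rows and columns. Then $\Pi A\Pi'$ has bounded rank and bounded Frobenius norm. Hence $\|\Pi Z\Pi'\|_*=O_\theta(1)$, and (9) gives

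$$U_0^T\Pi X\Pi'V_0=U_0^T\Pi D\Pi'V_0+O_\theta(k^{-1/8}).$$

The first matrix on the right is diagonal, with entries at least $(1-\theta)^2s_i$. Now F1 and F2 give (11).

*Step 4: proof of R1.* Let $X$ be a completion of $D$, and put $\tau=\tau(X)$.

If $\tau\le\tau_0$, then (9), (10), F1 and F2 give $\sigma_i(X)\ge\sigma_i(D)-O(k^{-1/8}\tau)$ for $i\le r$. Each $g$ is Lipschitz on $[s_*/2,\infty)$. By F3, for large $k$,

$$G(X)-G(D)\ge g(\tau)-O(k^{-1/8}\tau)\ge\frac{g(\tau_0)}{2\tau_0}\tau\ge\frac{g(\tau_0)}{2C\tau_0}\|X-D\|_F.$$

Now let $\tau>\tau_0$ and $G(X)\le G(D)+1$. Choose $\theta$ small and then $k$ large, so that (11) implies

$$\sum_{i\le r}g(\sigma_i(X))\ge G(D)-\tfrac12 g(\tau_0).$$

By F3, $G(X)\ge G(D)+g(\tau_0)/2$. The two cases prove R1. ∎

### B. Prescribed Sampling Thresholds

**Theorem 2.** Let $g_1,\dots,g_J$ be linearly independent surrogates, with $J\ge2$. Let $0<\rho_0<\rho_j<1$ for $j=1,\dots,J$. There is a sequence of rank-$J$ matrices $M_k$ such that, for every fixed sampling rate $\rho\in(0,1)$ and every $j$,

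$$\lim_{k\to\infty}\Pr(g_j\text{ recovers }M_k)=\begin{cases}0,&\rho<\rho_j,\\ 1,&\rho>\rho_j.\end{cases}$$

For $\rho\ge\rho_0$, the matrix $M_k$ is the unique completion of minimum rank with high probability. For $\rho<\rho_j$ and $g_j'(0+)<\infty$, IRNN with $g_j$ avoids $M_k$ with high probability.

*Proof.* Take the nodes from Lemma 1, and let $a_1,\dots,a_J$ be the basis dual to $w(g_1),\dots,w(g_J)$. Choose $K$ so that

$$(1-\rho_0)^K<1-\max_j\rho_j, \tag{12}$$

and use the groups of Lemma 3. Append

$$N_j=\big\lceil(1-\rho_j)^{-k}\big\rceil$$

probes with label $a_j$. Let $M_k$ be the matrix given by Lemma 2. It does not depend on $\rho$.

First, the probability that some probe misses an entire group other than $R_1$ is at most $J(1-\rho)^{Kk}\sum_jN_j$. For $\rho\ge\rho_0$, this tends to zero by (12). Together with Lemma 3, it shows that the mask is good with high probability.

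Second, the probability that no probe with label $a_j$ is blind equals

$$\big(1-(1-\rho)^k\big)^{N_j}.$$

This tends to zero for $\rho<\rho_j$ and to one for $\rho>\rho_j$.

All claims now follow from Lemma 2. Its third property does not require a good mask, so the failure statements also hold for $\rho<\rho_0$. ∎

For a comparison with the nuclear norm, rank two is enough for any finite number of penalties, and no independence is needed.

**Theorem 3.** Let $h_1,\dots,h_J$ be nonlinear surrogates, and let $0<\rho_0<\rho_1<1$. There is a sequence of rank-two matrices $M_k$ with the following properties.

1. For each fixed $\rho\ge\rho_0$, with high probability $M_k$ is the unique completion of minimum rank and the nuclear norm recovers it.
2. For each fixed $\rho<\rho_1$, with high probability $M_k$ minimizes (2) for none of the $h_j$, and IRNN avoids $M_k$ for every $h_j$ with finite slope at zero.

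*Proof.* Let $\mathcal F$ consist of the $h_j$ and the function $g(s)=s$. Each $h_j'$ is nonincreasing and nonconstant. We can therefore choose a small node $s_1$ and a large node $s_2$ with $h_j'(s_1)>h_j'(s_2)$ for all $j$.

The label $a=(1,-1)$ is orthogonal to $w(g)=(1,1)$ and to none of the $w(h_j)$. Use $\lceil(1-\rho_1)^{-k}\rceil$ probes with this label, and repeat the proof of Theorem 2. ∎

Taking $\rho_0=0.01$ and $\rho_1=0.995$ gives the comparison in the abstract.

The matrices in both theorems can be made square by appending zero rows. The proofs of failure are unchanged. For $\rho\ge\rho_0$, (12) shows that with high probability every added row has an observed entry in every $C_j$. For a successful surrogate, a minimizing completion must equal $M_k$ on the old rows and have the same rank, by F1. Its added rows then lie in the row space of $M_k$, and the observed zeros force them to vanish. The same argument preserves uniqueness of the minimum rank completion.

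## IV. A Numerical Example

The construction uses small parameters in order to cover every surrogate. For the standard penalties, a reversal is already visible on the rank-two matrix

$$M=\begin{bmatrix}1&2&\eta\\ 2&1&2\eta\\ \eta&2\eta&\eta^2\end{bmatrix},\qquad \eta=0.01,$$

with only the $(1,1)$ entry missing. Let $X(t)$ be the completion with value $t$ in that position. The lower right $2\times2$ minor is nonzero, so $M=X(1)$ is the unique completion of minimum rank.

The nuclear norm recovers $M$. Let $z$ be a unit null vector of $M$, and let $W$ be its matrix sign, taken to be zero on the kernel. Direct calculation gives

$$z_1^2=\frac{\eta^2}{1+\eta^2},\qquad W_{11}=\frac{z_1^2}{\sqrt{16+16\eta^2+\eta^4}}<z_1^2.$$

The matrices $W\pm zz^T$ are subgradients of the nuclear norm at $M$. Hence $\|X(t)\|_*>\|M\|_*$ for $t\ne1$.

For $|t-1|\le0.1$, the leading $2\times2$ block gives $\sigma_1(X(t))\ge2.9$ and $\sigma_2(X(t))\ge0.9$. On the other hand, $X(4)$ is within $0.023$ in spectral norm of a rank-one matrix with singular value $5$. Table II evaluates the resulting bounds, using the normalizations of [1, Table I] and the parameters $\lambda=1$, $\gamma=1.5$, $p=0.5$ of [1, Fig. 1].

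**Table II.** Bounds on the objective, rounded outward.

| Penalty | Lower bound for $0.9\le t\le1.1$ | Upper bound at $t=4$ |
|---|---|---|
| $L_p$ | 2.65 | 2.55 |
| SCAD | 2.15 | 1.30 |
| Logarithm | 2.76 | 2.42 |
| MCP | 1.38 | 0.80 |
| Capped $L_1$ | 2.40 | 1.55 |
| ETP | 2.22 | 1.38 |
| Geman | 1.03 | 0.81 |
| Laplace | 1.30 | 1.00 |

For each of the eight penalties, every minimizer of (2) thus has relative Frobenius error above $0.03$. The tolerance for success in [1] is $10^{-3}$.

## V. Conclusions and Future Work

For exact completion by global minimization, the question raised in [1] has no answer that is independent of the matrix. Any two nonproportional concave surrogates are incomparable at rank two. Under uniform sampling, the thresholds of $J$ linearly independent surrogates can be prescribed freely at rank $J$. The experimental advantage of nonconvex penalties therefore cannot be extended to all low rank matrices.

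Three restrictions leave room for further work. First, our matrices are coherent and poorly conditioned for completion. Some coherence is necessary for Theorem 2 when the nuclear norm is included, since it recovers large incoherent square matrices of fixed rank at every constant sampling rate [2]. Second, the shapes of the penalties are fixed before the matrix is chosen, so the theorems do not cover tuning those shapes to the data. Third, the theorems concern exact recovery and give no uniform lower bound on the error. It remains open whether the thresholds can be prescribed when success means a fixed relative error.

## References

[1] C. Lu, J. Tang, S. Yan and Z. Lin, "Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm," arXiv:1510.06895, 2015.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

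[3] R. Mazumder, D. F. Saldana and H. Weng, "Matrix completion with nonconvex regularization: Spectral operators and scalable algorithms," arXiv:1801.08227, 2018.

[4] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[5] S. Oymak, K. Mohan, M. Fazel and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," in *Proc. IEEE ISIT*, 2011.

[6] M.-C. Yue and A. M.-C. So, "A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

[7] S. Foucart, "Concave Mirsky inequality and low-rank recovery," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[8] H. Gui and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," arXiv:1505.04780, 2015.

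[9] M. Wang, W. Xu and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$)," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] B. Xin and D. Wipf, "Exploring algorithmic limits of matrix rank minimization under affine constraints," arXiv:1406.2504, 2014.

[11] J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, "Matrix completion in almost-verification time," in *Proc. IEEE FOCS*, 2023.

[12] E. Heiman, G. Schechtman and A. Shraibman, "Deterministic algorithms for matrix completion," *Random Structures Algorithms*, vol. 45, 2014.
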